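# Privately Learning Decision Lists at the VC Rate and a Lower Bound for Private Winnow

Claude

*Autonomous unpublished manuscript*

## Abstract

Bun and Fang recently gave private algorithms for PAC learning decision lists and for online learning halfspaces with margin $\rho$ on the Boolean cube. We study how far these results can be improved. For decision lists, their sample bound is nearly linear in the number of features. We replace this number by the VC dimension, for every feature family, and prove a worst-case lower bound that matches up to one logarithmic factor. For halfspaces, their mistake bound scales as $\rho^{-6}$. We prove that the optimal exponent is $3/2$ under concentrated differential privacy, which their algorithm satisfies, and $2$ under pure differential privacy. Without privacy it is $1$. The online lower bounds already hold for majority functions.

## 1 Introduction

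Bun and Fang (2026) designed differentially private versions of two classical algorithms: Rivest's learner for decision lists and Littlestone's Winnow. This paper asks what the best possible guarantees are for the two problems. Privacy turns out to be almost free for the first, whatever features are used. For the second, pure and concentrated privacy have an unavoidable polynomial cost.

### 1.1 Privately PAC Learning Decision Lists

Let $\mathcal C$ be the class of decision lists whose tests come from a family $\mathcal F$. Rivest's (1987) algorithm finds a consistent list, so it learns from $\tilde O(\mathrm{VC}(\mathcal C))$ examples. Bun and Fang's $\mathsf{DP\text{-}GreedyCover}$ uses $\tilde O(|\mathcal F|\log(1/\delta)/\varepsilon)$ examples.

These bounds are comparable when the features are variables, but they can be exponentially far apart. For lists of parities on $d$ bits, the VC dimension is $\tilde O(d)$ and there are $2^{d+1}$ features. General private learners do not close this gap. The best bound in terms of the Littlestone dimension is nearly linear in it (Moran and Yan, 2026), and we show that parity lists have Littlestone dimension $\Theta(d^2)$.

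**Theorem 1 (Informal Statement of Theorems 5 and 8).** *For every feature family $\mathcal F$, finite or infinite, $\mathcal F$-decision lists have a proper $(\varepsilon,\delta)$-private learner that achieves error $\alpha$ from*
$$\tilde O\big(\mathrm{VC}(\mathcal C)\log(1/\delta)/\alpha\varepsilon\big)$$
*examples. For some families, every private learner needs this many examples, up to logarithmic factors.*

For parity lists, our learner uses $\tilde O(d)$ examples and $\mathrm{poly}(d)$ time.

**Techniques.** We accept a rule if at least one of $O(\log(1/\delta))$ sparse random subsamples contains no counterexample to it. We accept all such rules with the current output bit, then switch the bit and repeat. An individual accepted rule may expose an example, so we publish only the region left uncovered at each switch. The distribution of this region has a product formula. It shows that whenever an example incurs privacy loss, it also runs a proportional risk of being discarded. We then add up these losses as in the private set cover analysis of Gupta et al. (2010), which Bun and Fang also use.

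### 1.2 Private Online Learning of Halfspaces

Bun and Fang's second result concerns the class $\mathcal H_{d,\rho}$ of halfspaces with $\ell_1$-margin $\rho$ on all of $\{-1,1\}^d$. Their $\mathsf{DP\text{-}Winnow}$ makes $\tilde O(\rho^{-6}\varepsilon^{-4})$ mistakes, and their lower bound is for $\rho=1$. The algorithm is a composition of purely private steps, so it also satisfies concentrated differential privacy.

The class has only $2^{\tilde O(1/\rho)}$ members. Non-private online learning and private PAC learning therefore both cost $\tilde O(1/\rho)$. We show that private online learning can be polynomially harder than either.

**Theorem 2 (Informal Statement of Theorem 9 and Proposition 13).** *Let $d\ge 2/\rho$ and $T\ge1/(\rho^2\varepsilon)$. Up to factors polylogarithmic in $d$ and $T$, the optimal mistake bound for $\mathcal H_{d,\rho}$ against an oblivious adversary is:*

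| Privacy requirement | Mistakes |
|---|---|
| None | $\rho^{-1}$ |
| Concentrated | $\rho^{-3/2}/\varepsilon$ |
| Pure | $\rho^{-2}/\varepsilon$ |

The private lower bounds are our contribution. They allow arbitrary hypotheses and unlimited computation. The private upper bounds follow by applying the algorithm of Asi et al. (2023) to the whole class, which is not computationally efficient.

Under $(\varepsilon,\delta)$-privacy, that algorithm gives $\tilde O(\rho^{-3/2}\sqrt{\log(1/\delta)}/\varepsilon)$. We show that a bound valid for all $\delta$ cannot lower either of the exponents $3/2$ and $1/2$ without raising the other. We do not determine the optimal exponent of $1/\rho$ when $\delta$ is only inverse polynomial. There it remains between $1$ and $3/2$.

**Techniques.** The target majority encodes a secret $s\in\{0,1\}^k$, where $k=\Theta(1/\rho)$. The examples test the values $\langle s,a_i\rangle$ for about $k/\log k$ random rows $a_i$. These sums are too few to determine $s$.

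We then erase the columns one at a time. Each erasure reveals at most one new bit of $s$, so a non-private learner keeps up cheaply. But when that bit is $1$, the sums change by the entire erased column, and the learner's hypotheses must reflect this. Over all phases, an accurate learner leaks $\Omega(k)$ bits about a typical row. Such leakage requires $\Omega(k/\varepsilon)$ examples per row under pure privacy and $\Omega(\sqrt k/\varepsilon)$ under concentrated privacy.

**Related Work.** Cohen et al. (2024), Dmitriev et al. (2024), Li et al. (2024) and Sanyal (2026) show that private mistake bounds must grow with the horizon. Their bounds are at most linear in the Littlestone dimension, apart from factors involving $\log T$ and the privacy parameters. Bounding the mutual information of a private algorithm is due to McGregor et al. (2010) and, for concentrated privacy, Bun and Steinke (2016). Jain et al. (2023) prove continual-release lower bounds by making old records answer many successive questions. Our erasure construction does this while keeping all labels consistent with one majority function.

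The description of decision lists through closures goes back to the nested differences of Helmbold, Sloan and Warmuth (1990). Kaplan et al. (2019) brought the private set cover analysis to learning, and Ghazi et al. (2024) combined it with subsampling. Kaplan et al. (2025) and Moran and Yan (2026) privately learn a single subspace. A parity list is a chain of up to $d$ subspaces, and we learn the chain at nearly the cost of one. Our PAC lower bound is a direct sum of the line construction of Feldman and Xiao (2015).

## 2 Preliminaries

Logarithms are natural, $0<\varepsilon\le1$, and domains are countable.

**Decision Lists.** Let $\mathcal F$ be a family of functions $\mathcal X\to\{0,1\}$ that contains the constant $1$. An $\mathcal F$-decision list is a sequence $(f_1,b_1),\dots,(f_r,b_r)$ in $\mathcal F\times\{0,1\}$ with $f_r\equiv1$. On input $x$ it returns $b_i$ for the least $i$ with $f_i(x)=1$.

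**Large-Margin Halfspaces.** As in Bun and Fang, $\mathcal H_{d,\rho}$ consists of the functions $\mathrm{sgn}\langle v,x\rangle$ with $\|v\|_1=1$ and $|\langle v,x\rangle|\ge\rho$ for all $x\in\{-1,1\}^d$. Winnow also handles the larger problem in which the margin holds only on the observed examples. Our upper bounds do not apply to that problem.

**Learning Models.** An $(\alpha,\beta)$-PAC learner receives i.i.d. examples labeled by a target in the class. With probability at least $1-\beta$, it outputs a hypothesis of error at most $\alpha$. An online learner faces a sequence of $T$ examples fixed in advance. In round $t$ it sees $x_t$, releases a hypothesis $h_t$, and then sees $y_t$. It makes a mistake if $h_t(x_t)\ne y_t$. Its output is $\mathbf h=(h_1,\dots,h_T)$.

**Privacy.** Let $P,Q$ be the output distributions on any two inputs that differ in one example. An algorithm is $(\varepsilon,\delta)$-DP if $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$. The case $\delta=0$ is *pure*. It is $\varepsilon$-CDP, also called $\frac12\varepsilon^2$-zCDP, if the Rényi divergences satisfy $D_\lambda(P\|Q)\le\lambda\varepsilon^2/2$ for all $\lambda>1$.

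Pure $\varepsilon$-DP implies $\varepsilon$-CDP. Squared CDP parameters add under composition (Bun and Steinke, 2016), including interleaved composition (Lyu, 2022). For inputs that differ in at most $L$ examples, group privacy gives
$$P(E)\le e^{\varepsilon L}\big(Q(E)+\delta/\varepsilon\big)\ \text{ under DP},\qquad \mathrm{KL}(P\|Q)\le\varepsilon^2L^2/2\ \text{ under CDP}.\tag{1}$$

**Information.** Suppose a uniform bit $B$ is guessed from $Z$ and independent randomness with success probability $\frac12+\Delta$. Pinsker's inequality gives
$$I(B;Z)\ge2\Delta^2.\tag{2}$$

## 3 Private PAC Learner for Decision Lists

### 3.1 Algorithm Overview

A *flat* is the common zero set of a subfamily of $\mathcal F$. Both $\mathcal X$ and $\emptyset$ are flats, and intersections of flats are flats. Write $\mathrm{cl}(A)$ for the smallest flat containing $A$. The *height* $H$ is the largest number of strict inclusions in a chain of flats.

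A *tagged chain* is a chain of flats $\mathcal X=U_0\supseteq\dots\supseteq U_t=\emptyset$ with a tag on each layer $U_{i-1}\setminus U_i$. Every point receives the tag of its layer. A decision list gives a tagged chain with two tags.

**Proposition 3.** *We have $H\le\mathrm{VC}(\mathcal C)$. On any $n\ge1$ points, tagged chains with $\tau$ possible tags induce at most $(\tau n)^H$ assignments. In particular, $\mathrm{VC}(\mathcal C)=O(H\log 2H)$.*

*Proof.* Given flats $V_0\supsetneq\dots\supsetneq V_t$, choose $x_i\in V_{i-1}\setminus V_i$ and a feature $f_i$ that vanishes on $V_i$ but not at $x_i$. Among $f_1,\dots,f_t$, the first to fire on $x_i$ is $f_i$. So $x_1,\dots,x_t$ are shattered.

For the count, scan the points from the deepest layer to the shallowest. Keep a point if it is outside the closure of those already kept. This gives points $z_1,\dots,z_u$ with $u\le H$.

For any scanned point $x$, let $l$ be least with $x\in\mathrm{cl}(z_1,\dots,z_l)$. Then $z_l$ was scanned no later than $x$. If $z_l$ were in a strictly deeper layer than $x$, some $U_i$ would contain $z_1,\dots,z_l$ but not $x$, a contradiction. So $x$ has the tag of $z_l$. The kept sequence and its tags, padded to length $H$ by repetition, therefore determine the assignment. ∎

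Our algorithm builds a chain of flats from the top down.

> **Algorithm 1: $\mathsf{DP\text{-}CoreCover}$**
>
> **Input:** labeled sample $S$, height $H$, parameters $\varepsilon,\delta$.
>
> 1. Set $R=\lceil4\log(1/\delta)\rceil$, $p=\varepsilon/(R+2)$ and $V_0=\mathcal X$.
> 2. For each level $i=1,\dots,2H$:
>    - Set $b_i=i\bmod2$ and $V\leftarrow V_{i-1}$.
>    - Draw subsamples $A_{i,1},\dots,A_{i,R}$. Each example labeled $1-b_i$ contributes its point to each subsample independently with probability $p$.
>    - While some $j$ has $\mathrm{cl}(A_{i,j}\cap V)\ne V$, set $V\leftarrow\mathrm{cl}(A_{i,j}\cap V)$.
>    - Set $V_i\leftarrow V$.
> 3. Output the hypothesis that equals $b_i$ on $V_{i-1}\setminus V_i$ and $0$ on $V_{2H}$.

The output is an $\mathcal F$-decision list. To express level $i$, repeatedly append a rule $(f,b_i)$ whose feature vanishes on $V_i$ but not on the whole currently uncovered flat. This takes at most $H$ rules over all levels, plus a default. We choose these features by a fixed procedure that sees only the flats.

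Call a flat $W$ *supported* by $A_1,\dots,A_R$ if $\mathrm{cl}(A_j\cap W)=W$ for all $j$.

**Proposition 4.** *Whatever the order of its steps, the loop at level $i$ returns the largest supported flat inside $V_{i-1}$. If $S$ is labeled by a decision list, then $V_{2H}=\emptyset$.*

*Proof.* Each step shrinks $V$, so the loop stops, and it stops at a supported flat. A supported $W\subseteq V$ satisfies $W=\mathrm{cl}(A_{i,j}\cap W)\subseteq\mathrm{cl}(A_{i,j}\cap V)$, so it survives every step.

Now suppose $V\ne\emptyset$. Let $(f,b)$ be the first rule of the target that fires somewhere in $V$. All examples in $V$ labeled $1-b$ lie in the proper subflat $V\cap f^{-1}(0)$. So a level with bit $b$ that starts at $V$ shrinks it. Any two consecutive levels therefore shrink a nonempty flat. ∎

We call the largest supported flat the *core*. Enlarging the subsamples can only enlarge the core.

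### 3.2 Algorithm Analysis

**Theorem 5.** *Let $0<\alpha,\beta,\delta\le1/2$. Algorithm $\mathsf{DP\text{-}CoreCover}$ is $(\varepsilon,\delta)$-DP on all inputs. It is an $(\alpha,\beta)$-PAC learner for $\mathcal F$-decision lists with sample complexity*
$$O\left(\frac{\log(1/\delta)}{\alpha\varepsilon}\left(H\log\frac{H\log(2/\delta)}{\alpha\varepsilon}+\log\frac1\beta\right)\right),\qquad\text{where }H\le\mathrm{VC}(\mathcal C).$$

The proof is in Appendix A. The algorithm computes $O(HR)$ closures. For finite $\mathcal F$, store $\mathrm{cl}(A)$ as the set of features that vanish on $A$. This representation depends only on the flat, and the running time is polynomial in $|\mathcal F|$ and the sample size.

### 3.3 Application: Parity Decision Lists

Let $\mathcal F$ consist of the affine functions on $\mathbb F_2^d$. The flats are the affine subspaces and $\emptyset$, so $H=d+1$. Gaussian elimination computes closures in a canonical form.

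**Corollary 6.** *Parity decision lists are properly and privately learnable in polynomial time from $\tilde O(d\log(1/\delta)/\alpha\varepsilon)$ examples.*

**Proposition 7.** *Parity decision lists have Littlestone dimension $\Theta(d^2)$.*

*Proof.* Lists need only $d+1$ rules, so there are $2^{O(d^2)}$ of them. For the lower bound, an adversary presents a basis $u_1,\dots,u_d$ and contradicts every prediction, producing labels $y_j$. Take linear functions $f,g$ with $f(u_j)=y_j$ and $g(u_j)=1$. The rules $(f,1),(g,0)$ explain these labels. The adversary then recurses inside a $(d-2)$-dimensional subspace of $\ker f\cap\ker g$. This forces $d+(d-2)+\dots\ge d^2/4$ mistakes. ∎

At constant parameters, pure private PAC learning needs a number of examples at least proportional to the Littlestone dimension (Feldman and Xiao, 2015). So Corollary 6 is impossible with $\delta=0$.

### 3.4 Lower Bound

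The product of $H$ and $\log(1/\delta)$ in Theorem 5 is necessary, even for improper learners.

**Theorem 8.** *Let $t\ge1$, $\alpha\le1/16$ and $\delta>0$. There is a finite feature family of height at most $3t+1$ for which every $(\varepsilon,\delta)$-DP $(\alpha,1/4)$-PAC learner of decision lists needs*
$$n\ge\frac{t}{64\alpha\varepsilon}\log\frac{\varepsilon}{7\delta}.$$

The proof is in Appendix B.

## 4 Lower Bound for Online Learning Halfspaces

**Theorem 9.** *There are absolute constants $c,C>0$ such that the following holds for $k\ge C$ and $T\ge k^2/\varepsilon$. Consider any online learner on $\{-1,1\}^{3k+1}$ that satisfies one of the privacy conditions below. There is a fixed sequence of $T$ examples, labeled by the majority of $2k+1$ of the variables, on which its expected number of mistakes is at least*

1. *$\displaystyle\frac{c\,k^{3/2}}{\varepsilon\log k}$, if the learner is $\varepsilon$-CDP;*
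2. *$\displaystyle\frac{c\,k\min\{k,\log(1/\delta)\}}{\varepsilon\log k}$, if the learner is $(\varepsilon,\delta)$-DP with $0\le\delta\le(\varepsilon/k)^C$.*

These majorities have nonnegative weights and margin $1/(2k+1)$. Taking $k=\lfloor(1/\rho-1)/2\rfloor$ and adding unused variables gives the private lower bounds in Theorem 2.

### 4.1 The Erasure Sequence

**Targets.** Name the variables $u_{j,0},u_{j,1}$ for $j\in[k]$, and $w_1,\dots,w_{k+1}$. For $s\in\{0,1\}^k$, let
$$g_s=\mathrm{Maj}(u_{1,s_1},\dots,u_{k,s_k},w_1,\dots,w_{k+1}).$$

For $a\in\{0,1\}^k$ and $\theta\in\{0,\dots,k+1\}$, write $(a,\theta)$ for the following point. Set $u_{j,0}=-1$ and $u_{j,1}=2a_j-1$. Set the first $\theta$ of the $w$ variables to $-1$ and the rest to $+1$. The votes sum to $2(\langle s,a\rangle-\theta)+1$, so
$$g_s(a,\theta)=+1\iff\langle s,a\rangle\ge\theta.$$

Say that a hypothesis $h$ *accepts the value $z$ for $a$* if $0\le z\le k$, $h(a,z)=+1$ and $h(a,z+1)=-1$. No hypothesis accepts two consecutive values for the same $a$.

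**Parameters.** Let $\gamma=1/2000$ and $m=\lfloor k/(50\log(k+1))\rfloor$. In the two cases of Theorem 9, respectively, let
$$L=\left\lfloor\frac{\sqrt k}{6\varepsilon}\right\rfloor,\qquad L=\left\lfloor\frac1\varepsilon\min\Big\{\frac k{100},\frac12\log\frac1\delta\Big\}\right\rfloor.$$
In the first case we also set $\delta=0$. Let $N=\lfloor\gamma mL/k\rfloor$ and $T_0=kN$. If $C$ is large enough, then $N\ge1$, and hence
$$\gamma mL/2\le T_0\le\gamma mL\le k^2/\varepsilon.\tag{3}$$

**Examples.** Draw $s,a_1,\dots,a_m\in\{0,1\}^k$ independently and uniformly. Let $a_i^{[j]}$ be the row $a_i$ with its first $j-1$ entries set to zero, and let $z_i^{[j]}=\langle s,a_i^{[j]}\rangle$. A *test for phase $j$* is the point
$$\big(a_i^{[j]},\ z_i^{[j]}+\xi\big)\quad\text{with label }(-1)^\xi,$$
where $i\in[m]$ and $\xi\in\{0,1\}$ are independent and uniform.

The sequence has $k$ phases of $N$ rounds. Each round draws a test for its phase. If that test's row has already been drawn $L$ times, the round instead presents the dummy point $(0^k,0)$ with label $+1$. Rounds after $T_0$ also present the dummy. We call the list of all pairs $(i,\xi)$ the *schedule*.

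The sequence is labeled by $g_s$ and does not depend on the learner. By (3) and Markov's inequality, each of the first $T_0$ tests is replaced by the dummy with probability at most $\gamma$.

### 4.2 Mistake Analysis

For $t\le T_0$, let $\mu_t$ be the probability of a mistake in round $t$. Let $e_t$ be the probability that $h_t$ errs on a fresh test for the same phase. Both include the randomness of the sequence. Write $\bar\mu$ and $\bar e$ for their averages over $t\le T_0$.

The analysis has three steps.

1. **Accuracy Reveals the Rows.** Lemma 10 decodes information about a row from accurate hypotheses.
2. **Privacy Hides the Rows.** Lemma 11 rules out this much information.
3. **Test Error to Mistakes.** Lemma 12 accounts for the learner seeing $x_t$ before it releases $h_t$.

**Lemma 10.** *If $\bar e\le1/10$, then $I(a_i;\mathbf h\mid s)\ge k/50$ for some $i$.*

*Proof.* In each phase $j$, fix a round that minimizes $e_t$. Denote its hypothesis by $\hat h_j$ and its test error by $\eta_j$. The $\eta_j$ average to at most $1/10$.

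We first show that the learner cannot predict $s_j$ well during phase $j$. Let
$$Z_j=\big(a_1,\dots,a_m,\ z_1^{[1]},\dots,z_m^{[1]},\ s_1,\dots,s_{j-1}\big).$$
Since $z_i^{[l]}=z_i^{[1]}-\sum_{r<l}s_ra_{i,r}$, the examples through phase $j$ are determined by $Z_j$ and the schedule. So $\hat h_j$ is a function of $Z_j$ and independent randomness.

The rows are independent of $s$, and each sum takes at most $k+1$ values. The chain rule gives
$$\sum_{j=1}^kI(s_j;Z_j)=I\big(s;z_1^{[1]},\dots,z_m^{[1]}\mid a_1,\dots,a_m\big)\le m\log(k+1)\le\frac k{50}.$$
Let $\pi_j$ be the best probability of guessing $s_j$ from $Z_j$. By (2) and concavity,
$$\frac1k\sum_j\pi_j\le\frac12+\sqrt{\frac1{100}}=0.6.\tag{4}$$

We now decode $a_{i,j}$ from $\mathbf h$, $s$ and the later entries $a_{i,>j}$. For a bit $b$, put
$$a(b)=(0^{j-1},b,a_{i,j+1},\dots,a_{i,k}).$$
Say that $b$ *passes* if $\hat h_j$ accepts the value $\langle s,a(b)\rangle$ for $a(b)$. The decoder outputs the passing bit if there is exactly one, and otherwise flips a coin. Its success probability is $\frac12+\Delta_{i,j}$, where
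$$\Delta_{i,j}=\tfrac12\big(\Pr[a_{i,j}\text{ passes}]-\Pr[1-a_{i,j}\text{ passes}]\big).$$

The correct bit passes exactly when $\hat h_j$ is right on both phase-$j$ tests for row $i$. Averaged over $i$, this has probability at least $1-2\eta_j$.

The wrong bit passes exactly when $\hat h_j$ accepts the value
$$z_i^{[j]}+(1-2a_{i,j})s_j$$
for the vector $a(1-a_{i,j})$. This vector is determined by $Z_j$. So are the two candidate values corresponding to $s_j=0$ and $s_j=1$. These values are consecutive, so at most one is accepted. Someone who knows $Z_j$ can simulate $\hat h_j$ and guess $s_j$ according to the accepted value, if there is one. The guess is right whenever the wrong bit passes. Hence the wrong bit passes with probability at most $\pi_j$.

By (4), the $\Delta_{i,j}$ average to at least $\frac12(0.8-0.6)=0.1$. The bit $a_{i,j}$ is independent of $(s,a_{i,>j})$. Applying the chain rule from $j=k$ down to $j=1$, then (2) and convexity,
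$$\frac1m\sum_iI(a_i;\mathbf h\mid s)=\frac1m\sum_{i,j}I(a_{i,j};\mathbf h,s,a_{i,>j})\ge\frac2m\sum_{i,j}\Delta_{i,j}^2\ge\frac k{50}.\qquad∎$$

The next two lemmas assume the privacy conditions of Theorem 9. They are proved in Appendix C.

**Lemma 11.** *For every $i$, we have $I(a_i;\mathbf h\mid s)<k/50$.*

**Lemma 12.** *For every $t\le T_0$, we have $e_t\le3\sqrt{\mu_t+\gamma}+\delta$.*

*Proof of Theorem 9.* Lemmas 10 and 11 give $\bar e>1/10$. Since $\delta\le0.01$, Lemma 12 and concavity give $3\sqrt{\bar\mu+\gamma}\ge0.09$. Hence $\bar\mu\ge1/2500$. Some fixed sequence in the support therefore causes at least $T_0/2500$ expected mistakes in its first $T_0$ rounds. By (3), this is $\Omega(kL/\log k)$. Substituting the two values of $L$ completes the proof. ∎

The same sequence causes at least $T_0/5000$ mistakes with probability at least $1/5000$. The theorem thus also limits high-probability guarantees such as that of $\mathsf{DP\text{-}Winnow}$.

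### 4.3 Matching Upper Bounds

**Proposition 13.** *Let $K=\rho^{-1}\log(5d/\rho^2)+\log(1/\beta)$. There are online learners for $\mathcal H_{d,\rho}$ that, with probability $1-O(\beta)$, make $O\big((G+K\log(T/\beta))/\varepsilon\big)$ mistakes, where*

- *$G=K^2$ under pure $\varepsilon$-DP;*
- *$G=K^{3/2}$ under $\varepsilon$-CDP;*
- *$G=K^{3/2}\sqrt{\log(1/\delta)}$ under $(\varepsilon,\delta)$-DP with $0<\delta\le1/2$.*

*Proof.* Let $g=\mathrm{sgn}\langle v,\cdot\rangle$ have margin $\rho$. If flipping coordinate $j$ can change $g$, then $|v_j|\ge\rho$. So at most $1/\rho$ coordinates are relevant. Averaging $g(x)\langle v,x\rangle\ge\rho$ over the other coordinates shows that setting their weights to zero preserves this inequality. Rounding the remaining weights to multiples of $\rho^2$ changes every inner product by at most $\rho/2$. Hence
$$|\mathcal H_{d,\rho}|\le(5d/\rho^2)^{1/\rho}.$$

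Asi et al. (2023, Theorem 1 and its proof) give the following learner for a finite class $\mathcal H$ and a parameter $\eta>0$. It composes an $\varepsilon/2$-DP sparse vector procedure with $K'=O(\log(|\mathcal H|/\beta))$ selections, each $\eta$-DP. On any fixed realizable sequence it makes $O(K'/\eta+K'\log(T/\beta)/\varepsilon)$ mistakes with probability $1-O(\beta)$. By composition, it suffices to take $\eta=\varepsilon/(2K')$, $\eta=\varepsilon/(2\sqrt{K'})$ and $\eta=\Theta(\varepsilon/\sqrt{K'\log(1/\delta)})$, respectively. ∎

The same count and the halving algorithm give the non-private upper bound in Theorem 2. It is tight up to the logarithm because the functions $g_s$ shatter the $k$ points $(a,1)$ with $a$ a standard basis vector.

Finally, take $\varepsilon=1$ and $\delta=e^{-k}$ in Theorem 9. Any mistake bound of the form $\rho^{-u}\log^{v}(1/\delta)\,\mathrm{polylog}(d,T)$ that holds for all $\delta$ must then have $u+v\ge2$. Proposition 13 attains equality at $(u,v)=(3/2,1/2)$ and $(2,0)$.

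## References

- M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 1993.
- H. Asi, V. Feldman, T. Koren and K. Talwar. Near-optimal algorithms for private online optimization in the realizable regime. *ICML*, 2023.
- M. Bun and W. Fang. Privately learning decision lists and a differentially private Winnow. arXiv:2602.07370, 2026.
- M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
- E. Cohen, X. Lyu, J. Nelson, T. Sarlós and U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. *COLT*, 2024.
- D. Dmitriev, K. Szabó and A. Sanyal. On the growth of mistakes in differentially private online learning: A lower bound perspective. *COLT*, 2024.
- V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing*, 2015.
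- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi and A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. *ICML*, 2024.
- A. Gupta, K. Ligett, F. McSherry, A. Roth and K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.
- D. Helmbold, R. Sloan and M. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 1990.
- P. Jain, S. Raskhodnikova, S. Sivakumar and A. Smith. The price of differential privacy under continual observation. *ICML*, 2023.
- H. Kaplan, Y. Mansour, Y. Matias and U. Stemmer. Differentially private learning of geometric concepts. *ICML*, 2019.
- H. Kaplan, Y. Mansour, S. Moran, U. Stemmer and N. Tur. On differentially private linear algebra. *STOC*, 2025.
- B. Li, W. Wang and P. Ye. The limits of differential privacy in online learning. *NeurIPS*, 2024.
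- X. Lyu. Composition theorems for interactive differential privacy. *NeurIPS*, 2022.
- A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.
- S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
- R. Rivest. Learning decision lists. *Machine Learning*, 1987.
- A. Sanyal. Private online learning and prediction for Littlestone classes. arXiv:2610.06822, 2026.

## Appendix A. Proof of Theorem 5

### A.1 Privacy Analysis

We show that the whole chain $(V_1,\dots,V_{2H})$ is private. Fix a sample $S$ and an additional example $(x,y)$. Consider three Markov processes on flats, each with finite support:

- $P$ is the run on $S$.
- $P'$ is the run on $S$ with $(x,y)$ added.
- $P^*$ is the run in which $(x,y)$ is added and is placed in every subsample at the levels with $b_i\ne y$.

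Call level $i$ *active* if $b_i\ne y$ and $x\in V_{i-1}$. At other levels the three transition laws agree.

**Lemma 14.** *Consider an active level that starts at $V$, and a flat $W\subseteq V$.*

1. *If $x\in W$, there is $q\in[0,1]$ such that*
$$P(W\mid V)=P^*(W\mid V)(1-q)^R,\qquad P'(W\mid V)=P^*(W\mid V)(1-q+pq)^R.$$
2. *If $x\notin W$, then $(1-p)P(W\mid V)\le P'(W\mid V)\le P(W\mid V)$.*

*Proof.* For part 1, the core of $A_1,\dots,A_R$ equals $W$ exactly when both of the following hold:

- (a) $\mathrm{cl}(A_j\cap W)=W$ for every $j$.
- (b) No flat $U$ with $W\subsetneq U\subseteq V$ has $\mathrm{cl}(W\cup(A_j\cap U))=U$ for every $j$.

Indeed, under (a) the closure in (b) equals $\mathrm{cl}(A_j\cap U)$, so (b) says that no larger flat is supported.

Event (a) depends only on the coins of examples inside $W$, and event (b) only on those outside. The two events are independent. Since $x\in W$, event (b) has the same probability in all three processes.

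Let $g_0$ and $g_1\ge g_0$ be the probabilities that one subsample satisfies the condition in (a) under $P$ and $P^*$. Under $P'$ this probability is $(1-p)g_0+pg_1$. The subsamples are independent, so we may take $q=1-g_0/g_1$. If $g_1=0$, all three transition probabilities vanish and any $q$ works.

For part 2, couple $P$ and $P'$ by using the same coins for $S$. Suppose the core with the added example is $W$. Since $x\notin W$, the flat $W$ is also supported without that example. By monotonicity it is the core without it too. This gives the upper bound.

Conversely, fix coins for $S$ under which the core without the added example is $W$. Run that loop in a fixed order, and let $j^*$ index the subsample used in the step that removes $x$. In earlier steps $x$ already lies in the computed closure, so adding it changes nothing. In later steps it lies outside the current flat. With probability $1-p$, the added example is absent from subsample $j^*$. The same steps then form a valid run with the added example, and that run ends at $W$. Proposition 4 gives the lower bound. ∎

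Along any chain, part 2 applies at most once, because no level is active after $x$ is removed. In part 1 we have $P(W\mid V)\le P'(W\mid V)$. Hence, for every event $E$,
$$P(E)\le P'(E)/(1-p)\le e^{2p}P'(E).\tag{5}$$

For the other direction, define
$$Y_i=\prod_{l\le i}\frac{P^*(V_l\mid V_{l-1})}{P'(V_l\mid V_{l-1})}.$$
Under $P'$, this is a nonnegative supermartingale with $Y_0=1$. By the maximal inequality, $\max_iY_i\le1/\delta$ with probability at least $1-\delta$.

Fix a chain with this property. Let $q_1,q_2,\dots$ be the values from part 1 at the active levels that retain $x$. These levels precede any active level that removes $x$. Therefore
$$\frac1\delta\ge\prod_l\big(1-(1-p)q_l\big)^{-R}\ge\exp\Big((1-p)R\sum_lq_l\Big).$$
Since $p\le1/2$, we get $R\sum_lq_l\le2\log(1/\delta)$. In particular every $q_l\le1/2$. By Lemma 14, the ratio of this chain's probabilities under $P'$ and $P$ is at most
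$$\prod_l\Big(1+\frac{pq_l}{1-q_l}\Big)^R\le\exp\Big(2pR\sum_lq_l\Big)\le e^{4p\log(1/\delta)}\le e^{pR}.$$
Thus
$$P'(E)\le e^{pR}P(E)+\delta.\tag{6}$$

Two neighboring samples arise by adding one example each to a common sample $S$. Apply (6) to the first and (5) to the second. This gives $(p(R+2),\delta)$-DP, and $p(R+2)=\varepsilon$.

### A.2 Utility Analysis

**Lemma 15.** *On a realizable sample of size $n$, with probability at least $1-\beta/2$, the output misclassifies at most*
$$\ell=\frac{H\log(2HRn)+\log(2/\beta)}p$$
*examples.*

*Proof.* By Proposition 4, the individual loop steps form a chain from $\mathcal X$ to $\emptyset$. Give the tag $(i,j)$ to a layer removed using $A_{i,j}$. By Proposition 3, at most $(2HRn)^H$ assignments of tags to the examples are possible.

An example tagged $(i,j)$ is misclassified exactly when its label is $1-b_i$. Such an example was eligible for $A_{i,j}$. It cannot have been included, since that step keeps every point of $A_{i,j}\cap V$. So a fixed assignment with more than $\ell$ errors occurs only if more than $\ell$ specified independent coins all fail. This has probability at most $e^{-p\ell}$. A union bound over assignments finishes the proof. ∎

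We use the relative deviation bound of Vapnik (see Anthony and Shawe-Taylor, 1993). If a class has growth function $\Pi$, the probability that some member has true error above $\alpha$ and empirical error at most $\alpha/2$ is at most $4\Pi(2n)e^{-\alpha n/16}$.

Proposition 3 gives $\Pi(2n)\le(4n)^H$. It therefore suffices to have $\ell\le\alpha n/2$ and $4(4n)^He^{-\alpha n/16}\le\beta/2$. Both hold at the sample size in Theorem 5. ∎

## Appendix B. Proof of Theorem 8

Choose a prime $r\ge4\varepsilon/\delta$. The domain consists of $t$ disjoint copies of $\mathbb F_r^2$ and one extra point $\star$. For each copy $i$ and non-vertical line $\lambda$, include a feature $f_{i,\lambda}$ that fires exactly on the points of copy $i$ outside $\lambda$. Also include the constant $1$. A flat meets each copy in the plane, a line, a point or the empty set. So the height is at most $3t+1$.

Draw non-vertical lines $\lambda_1,\dots,\lambda_t$ independently and uniformly. The target is the disjunction of the features $f_{i,\lambda_i}$. The distribution puts mass $1-16\alpha$ on $\star$ and mass $16\alpha/t$ on each copy. Within copy $i$, half of the mass is uniform on $\lambda_i$ and half is uniform off it. Say that $h$ *fits* $\lambda_i$ if its conditional error on copy $i$ is at most $1/4$.

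We first show that a fixed $h$ fits a random line with probability at most $4/r$. If $h$ fits $\lambda$, its average off $\lambda$ exceeds its average on $\lambda$ by at least $1/2$. Its average on the plane then exceeds its average on $\lambda$ by at least $(1-1/r)/2\ge1/4$. The points of a random line at distinct abscissas are pairwise independent, and each has a uniform ordinate. So the average on $\lambda$ has mean equal to the plane average and variance at most $1/(4r)$. Chebyshev's inequality gives the claim.

A hypothesis with error at most $\alpha$ fits at least $3/4$ of the lines, by Markov's inequality. So for some $i$, the learner's output fits $\lambda_i$ with probability at least $9/16$. With probability at least $3/4$, at most $L=64\alpha n/t$ examples fall in copy $i$. Both events occur with probability at least $5/16$.

Replace every example in copy $i$ by $(\star,0)$. The resulting sample is independent of $\lambda_i$, so the learner's output on it fits $\lambda_i$ with probability at most $4/r$. Apply (1) conditionally on the lines and the sample, and then average:
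$$\frac5{16}\le e^{\varepsilon L}\Big(\frac4r+\frac\delta\varepsilon\Big)\le\frac{2\delta}{\varepsilon}e^{\varepsilon L}.$$
Hence $\varepsilon L\ge\log(\varepsilon/7\delta)$, which is the stated bound. ∎

## Appendix C. Proofs of Lemmas 11 and 12

*Proof of Lemma 11.* Let $B$ consist of $s$, the schedule and all rows other than $a_i$. Since $a_i$ is independent of $B$,
$$I(a_i;\mathbf h\mid s)\le I(a_i;\mathbf h\mid B).$$
Fix $B$. Let $P_a$ be the law of $\mathbf h$ when $a_i=a$, and let $Q$ be the uniform mixture of the $P_a$. The mutual information is the average of $\mathrm{KL}(P_a\|Q)$. Changing $a_i$ changes at most $L$ examples.

Under CDP, (1) and convexity give $\mathrm{KL}(P_a\|Q)\le\varepsilon^2L^2/2\le k/72$.

Under DP, (1) gives $P_a(E)\le e^{\varepsilon L}Q(E)+\delta'$ for all $E$, where $\delta'=e^{\varepsilon L}\delta/\varepsilon\le\sqrt\delta/\varepsilon$. Take $E=\{P_a>2e^{\varepsilon L}Q\}$. Then $P_a(E)\le P_a(E)/2+\delta'$, so $P_a(E)\le2\delta'$. Also $P_a\le2^kQ$ everywhere. Therefore, for $C$ large enough,
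$$\mathrm{KL}(P_a\|Q)\le\varepsilon L+\log2+2k\delta'\le\frac k{100}+2<\frac k{50}.\qquad∎$$

*Proof of Lemma 12.* Fix $s$, the rows and the schedule before round $t$. Also fix two independent tests $X,X'$ for the current phase. Let $u$ be the probability that $h_t$ errs on $X'$ when round $t$ draws $X$. Let $v$ be the probability that it errs on $X'$ when round $t$ draws $X'$.

The law of $h_t$ depends only on the first $t$ examples, and these two prefixes differ in at most one example. Under DP, this gives $u\le e^\varepsilon v+\delta$. Under CDP, Cauchy–Schwarz and $D_2\le\varepsilon^2$ give $u\le\sqrt{e^{\varepsilon^2}v}$. In both cases $u\le3\sqrt v+\delta$.

Now average over everything we fixed. We have $\mathbb Eu=e_t$. We also have $\mathbb Ev\le\mu_t+\gamma$, since the drawn test is the presented example except with probability at most $\gamma$. Jensen's inequality completes the proof. ∎
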